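# How Much Can a Private Prior Help Meta-Learning? Optimal Rates and Sharp Constants from Local Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. [2024] bound the transfer error of a meta-learner by local entropies, allowing a prior that depends on a task's sample through an ε-differentially private mechanism. With $n$ tasks of $m$ examples, their bound charges order $K(1/n+1/m)$ for a meta-level divergence $K$, plus order $\epsilon^2$ for privacy. We determine how far this can be improved for losses in $[0,1]$, log-concave priors, and base learners whose divergence from the prior is bounded. For $\epsilon\le1$ and $K\ge 1$, the worst-case meta-level cost in expected transfer error has order $\min\{1,K/((n+1)(1+\epsilon m))\}$, with no additive privacy term. A retempered local entropy attains this rate. No learner improves it, even with approximate privacy or public training tasks. For pure privacy we also find the leading constant of the minimax excess error, when the benchmark error is fixed in $(0,1)$, $K/(n+1)\to\infty$, and the excess tends to zero. In that regime, privacy acts exactly as a cap of $\epsilon/2$ on the per-example inverse temperature at the meta level.

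## 1 Introduction

A PAC-Bayesian bound for meta-learning has three main terms. They are an empirical error $r$, a task-level divergence $K_0$ between posterior and prior, and a meta-level divergence $K$ between hyper-posterior and hyper-prior. The last is usually divided by the number of tasks $n$. It therefore makes the bound vacuous when tasks are few and the family of priors is rich.

Liu et al. [2024] let the prior depend on the task's own sample, subject to differential privacy (DP). They use Gaussian priors and Gibbs posteriors, so that the task-level terms collapse into a local entropy. Their result leaves two issues open. (1) Privacy enters only as a cost, and the coefficient of $K$ is the same as for data-free priors. (2) No lower bound says what a private prior could achieve. This leads to our question: *what is the smallest transfer error attainable with an ε-private prior?*

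The answer is governed by $K_1=K/(n+1)$, the share of meta-level information that the new task may have to supply itself. A private prior can collect about $\epsilon m$ nats from that task, and so the meta-level cost is of order $K_1/(1+\epsilon m)$.

**Contributions.** All results concern losses in $[0,1]$. The minimax results concern learners with log-concave priors and bounded posterior divergence, as defined in Section 2.

- We give local-entropy bounds, in expectation and with high probability, whose meta-level coefficient has order $1/(n\epsilon m)$ for ε at most a constant. They have no additive $\epsilon^2$ term (Section 3.1).
- We determine the minimax expected transfer error up to universal constants, for $K\ge1$ and $K_0\in\{0\}\cup[1,\infty)$. The lower bound also covers approximate DP (Section 3.2).
- For pure DP, fixed $r\in(0,1)$ and $K_1\to\infty$, we show that the minimax excess over $r$ is asymptotic to
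$$\min_{\lambda>0}\Big\{\frac{\lambda r(1-r)}2+\frac{K_0}{\lambda m}+\frac{K_1}{m\min\{\lambda,\epsilon/2\}}\Big\}$$
whenever this quantity tends to zero (Section 3.3). This is our main result.

### 1.1 Related Work

PAC-Bayesian meta-learning goes back to Pentina and Lampert [2014] and Amit and Meir [2018]. Fast-rate bounds include those of Guan and Lu [2022] and Zakerinia and Lampert [2025]. Rothfuss et al. [2021] derive a hyper-posterior proportional to a product of tempered partition functions, and Riou et al. [2023] obtain a meta-level excess risk of order $K/n$. In these works the prior ignores the new task's sample, and the coefficient of $K$ is at least of order $1/n$. Lucas et al. [2021] give minimax lower bounds for meta-learning without privacy.

Private priors are due to Dziugaite and Roy [2018b], who also connected them with local entropy [2018a]. Lampert et al. [2026] treat priors trained by DP-SGD. Li et al. [2020] and Aliakbarpour et al. [2024b] study privacy of the training tasks' data. Khodak et al. [2023] learn base measures for the exponential mechanism from earlier datasets. For a single task and a finite class, the order of the private error is classical [Kasiviswanathan et al., 2011].

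Our upper bounds combine known tools:

- the exponential mechanism [McSherry and Talwar, 2007];
- the inequality of Catoni [2007];
- progressive mixing [Barron, 1987];
- the reduction of meta-learning to multitask learning, as in Aliakbarpour et al. [2024a].

The main new content is in the lower bounds. They build on private Assouad and packing arguments [Acharya et al., 2021; Hardt and Talwar, 2010] and on linear secret sharing [Shamir, 1979]. We know of no earlier determination of the dependence on ε in this setting, or of the constants in Theorem 4.

## 2 Preliminaries: Meta-Learning with Private Priors

**Background.** Tasks $\mathcal D_1,\dots,\mathcal D_{n+1}$ are drawn i.i.d. from an environment $\mathcal T$, and $S_i\sim\mathcal D_i^m$. Task $n+1$ is the new task. For a loss $\ell\in[0,1]$, write $\mathcal L(Q,\mathcal D)$ and $\widehat{\mathcal L}(Q,S)$ for the expected and empirical errors of a posterior $Q$.

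Fix $\lambda>0$ and $\beta=\lambda m$. The normalized negative local entropy of a prior $P$ is
$$f(P,S)=-\frac1\beta\ln\mathbb E_{h\sim P}e^{-\beta\widehat{\mathcal L}(h,S)}=\min_Q\Big\{\widehat{\mathcal L}(Q,S)+\frac{\mathrm{KL}(Q\|P)}\beta\Big\}.\tag{1}$$
It lies in $[0,1]$ and changes by at most $1/m$ when one example is replaced. The minimizer is the Gibbs posterior $Q^\star(S,P)$, whose divergence from $P$ is at most $\beta$. For a hyper-posterior $\mathcal Q$, put
$$\widehat\Phi(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}f(P,S_i),\qquad \Phi(\mathcal Q)=\mathbb E_{S}\,\mathbb E_{P\sim\mathcal Q}f(P,S),$$
where $S$ is the sample of a fresh task.

**The bound to be improved.** Let $\mathcal P$ be the hyper-prior and $\lambda,\lambda_e\in(0,2)$. Corollary 5 of Liu et al. [2024] bounds the transfer error, with probability $1-\delta$, by
$$\frac{\widehat\Phi(\mathcal Q)}{\nu}+\Big(\frac1{n\alpha}+\frac1{\nu\beta}\Big)\mathrm{KL}(\mathcal Q\|\mathcal P)+C.\tag{2}$$
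Here $\nu=(1-\lambda/2)(1-\lambda_e/2)$ and $\alpha=\lambda_e(1-\lambda_e/2)$. The term $C$ collects the confidence and privacy costs. In their Theorem 3, the privacy cost is $2\max\{\ln(3/\delta),m\epsilon^2\}/(\nu\beta)$.

**Learners.** A *problem* consists of a hypothesis space $\mathbb R^d$, an example space, a loss in $[0,1]$, and a hyper-prior supported on Gaussian priors. Fix any finite $B\ge m$. An *ε-learner* acts in two steps.

1. It draws a log-concave prior $P$ using $S_1,\dots,S_{n+1}$. For every fixed $S_1,\dots,S_n$, replacing one example of $S_{n+1}$ changes the probability of any event for $P$ by a factor of at most $e^\epsilon$.
2. It outputs any posterior $Q$ with $\mathrm{KL}(Q\|P)\le B$. This step need not be private.

The model allows any way of tying the private prior to the training tasks. The case $\epsilon=0$ is a prior that ignores the new task, and $\epsilon=\infty$ imposes no privacy. The *transfer error* is the expectation of $\mathcal L(Q,\mathcal D_{n+1})$ given the training samples. Its overall expectation is denoted by $R$.

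**Minimax error.** An environment has *budgets* $(r,K_0,K)$ if there are a hyper-posterior $\mathcal Q$ and posteriors $Q$ such that
$$\mathbb E\,\widehat{\mathcal L}(Q,S)\le r,\qquad\mathbb E\,\mathrm{KL}(Q\|P)\le K_0,\qquad\mathrm{KL}(\mathcal Q\|\mathcal P)\le K.$$
The expectations are over a fresh task, its sample $S$, and $P\sim\mathcal Q$. The posterior $Q$ may depend on all three. By (1), such an environment has $\Phi(\mathcal Q)\le r+K_0/\beta$. Define
$$R^\star=\sup_{\text{problem}}\ \inf_{\epsilon\text{-learner}}\ \sup_{\mathcal T\text{ with budgets }(r,K_0,K)}R .$$
The learner may know the budgets. Throughout, $K_1=K/(n+1)$.

## 3 Optimal Bounds for Meta-Learning with Private Priors

We first improve (2), and then show that the improvement is optimal in order and in its leading constant. Proofs are in the appendices.

### 3.1 Upper Bounds from Local Entropy

For $0<\gamma\le\beta$, define
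$$\Pi_j(dP)\propto\mathcal P(dP)\exp\Big(-\gamma\sum_{i=1}^jf(P,S_i)\Big).$$
The *pooled learner* draws $P\sim\Pi_{n+1}$ and outputs $Q^\star(S_{n+1},P)$. Let
$$c_\lambda=\frac{\lambda}{1-e^{-\lambda}},\qquad\psi_\lambda(y)=\frac{1-e^{-\lambda y}}{1-e^{-\lambda}}\le c_\lambda y .$$

**Theorem 1** (Bound in expectation). *The pooled learner's prior is ε-DP with $\epsilon=2\gamma/m$, with respect to every example of every task. For every environment and every $\mathcal Q$,*
$$R\le\psi_\lambda\Big(\Phi(\mathcal Q)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{(n+1)\gamma}\Big).$$

The *progressive learner* draws $j$ uniformly from $\{0,\dots,n-1\}$ when the new task arrives. It then runs the pooled learner on $S_1,\dots,S_j$ and the new sample. It has the same privacy guarantee.

**Theorem 2** (Empirical bound). *Let $n\ge1$, $\lambda_e>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training samples, the transfer error of the progressive learner is at most*
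$$c_\lambda c_{\lambda_e}\Big(\widehat\Phi(\mathcal Q)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{n\gamma}+\frac{\ln(1/\delta)}{n\lambda_e}\Big)$$
*simultaneously for all $\mathcal Q$.*

**Remark.** For $\lambda,\lambda_e\in(0,2)$ we have $c_\lambda c_{\lambda_e}\le1/\nu$, so the leading constant is no worse than in (2). For $\epsilon\le2\lambda$, the choice $\gamma=\epsilon m/2$ replaces the order $1/n+1/m$ by $1/(n\epsilon m)$. The additive $\epsilon^2$ disappears.

### 3.2 The Optimal Rate

Put $\bar\epsilon=\min\{\epsilon,1\}$.

**Theorem 3** (Minimax rate). *Let $n\ge0$, $m\ge1$, $\epsilon\in[0,\infty]$, $r\in(0,1]$, $K\ge1$ and $K_0\in\{0\}\cup[1,\infty)$. Up to universal constants,*
$$R^\star\asymp\min\Big\{1,\ r+\frac{K_0}m+\frac{K}{(n+1)(1+\bar\epsilon m)}\Big\}.$$
*The lower bound still holds if privacy is weakened to the following condition: replacing one example of $S_{n+1}$ moves the law of $P$ by at most $\bar\epsilon$ in total variation.*

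**Remark.** An $(\epsilon,\delta')$-DP mechanism satisfies this condition with parameter $\min\{\epsilon+\delta',1\}$. Approximate privacy with $\delta'\le\epsilon$ therefore gives the same rate.

The usual term $K/n$ cannot be improved while $\epsilon\lesssim1/m$. At the level $\epsilon=m^{-1/2}$ suggested by Liu et al. [2024], it can be improved by a factor of order $\sqrt m$ and no more.

### 3.3 The Sharp Constant

For $r\in(0,1)$ and $\epsilon\in(0,\infty]$, let $v=r(1-r)$ and
$$\Delta=\min_{\lambda>0}\Big\{\frac{\lambda v}2+\frac{K_0}{\lambda m}+\frac{K_1}{m\min\{\lambda,\epsilon/2\}}\Big\}.\tag{3}$$
Explicitly,
$$\Delta=\begin{cases}\sqrt{2vK_0/m}+\dfrac{2K_1}{\epsilon m},& v\epsilon^2m/8\le K_0,\\[2mm]\dfrac{v\epsilon}4+\dfrac{2(K_0+K_1)}{\epsilon m},&K_0\le v\epsilon^2m/8\le K_0+K_1,\\[2mm]\sqrt{2v(K_0+K_1)/m},&K_0+K_1\le v\epsilon^2m/8.\end{cases}$$

**Theorem 4** (Asymptotically exact minimax error). *Consider any sequence of parameters with $K_1\to\infty$. The number of tasks may be fixed or may grow.*

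*(a) If $r\in(0,1)$ is fixed and $\Delta\to0$, then $R^\star=r+(1+o(1))\Delta$.*

*(b) If $\epsilon\to0$, $\Delta_0:=2K_1/(\epsilon m)\to0$, $r>0$ and $r+K_0/m=o(\Delta_0)$, then $R^\star=(1+o(1))\Delta_0$.*

*In both cases, the pooled learner attains the value with suitable $\lambda$ and $\gamma$.*

**Remark.** The cap $\gamma\le\epsilon m/2$ comes from the standard privacy analysis of one mechanism. Theorem 4 shows that in these regimes no other mechanism does better, even in the factor $1/2$. The pooled learner protects all $n+1$ samples, whereas the lower bound allows the training samples to be public. Protecting them is thus free to first order.

**Remark.** In case (a), the privacy constraint is inactive in (3) precisely when
$$\epsilon^2\ge 8(K_0+K_1)/(vm).$$
The choice $\epsilon=m^{-1/2}$ falls short of this threshold by an unbounded factor.

**Remark (scope).** Some restriction on the prior is necessary. The mixture $\mathbb E_{P\sim\Pi_n}P$ ignores the new sample, yet its Gibbs posterior reproduces the pooled learner with $\gamma=\beta$. Our results measure how much of this benefit privacy recovers when each task must use one log-concave prior, such as a Gaussian.

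Our hard problems use $d=1$, a $\{0,1\}$-valued loss, and a uniform hyper-prior on finitely many Gaussians of equal variance. We make no lower-bound claim for Gaussian hyper-priors.

**Idea of the lower bound.** The right prior encodes a secret in $\mathbb F_q^{n+1}$, and each task depends on one linear function of it. The training tasks then reveal nothing about the roughly $K_1$ nats needed for a typical new task. We hide some of these nats in sampling noise and the rest behind privacy. In the private part, replacing one example makes the right prior better and almost every competitor worse. This two-sided change produces the factor 2.

## 4 The Meta-Learning Algorithm

Take priors $P_{\mathbf v}=\mathcal N(\mathbf v,\sigma^2I)$ and the hyper-prior $\mathbf v\sim\mathcal N(0,\sigma_{\mathcal P}^2I)$. The pooled learner is as follows.

> **Algorithm 1.** Input: $S_1,\dots,S_{n+1}$, $\lambda$, $\epsilon$.
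> 1. Set $\beta=\lambda m$ and $\gamma=\min\{\beta,\epsilon m/2\}$.
> 2. Draw $\mathbf v$ with density proportional to $\exp\big(-\gamma\sum_{i=1}^{n+1}f(P_{\mathbf v},S_i)-\|\mathbf v\|^2/2\sigma_{\mathcal P}^2\big)$.
> 3. Output $Q^\star(S_{n+1},P_{\mathbf v})$.

The gradient of the log-density in step 2 is
$$\frac\gamma\beta\sum_{i=1}^{n+1}\frac{\mathbb E_{Q^\star(S_i,P_{\mathbf v})}[\mathbf w]-\mathbf v}{\sigma^2}-\frac{\mathbf v}{\sigma_{\mathcal P}^2}.$$
It uses the same posterior means that the PAC-MLE algorithm of Liu et al. [2024] estimates by Langevin dynamics. The temperature changes, and the new task joins the sum. Our guarantees assume exact sampling and say nothing about mixing times.

## 5 Numerical Illustration

We ran no experiments. The table evaluates the coefficient of $\mathrm{KL}(\mathcal Q\|\mathcal P)$ at the meta-training sizes used by Liu et al. [2024], $n=10$ and $m=60{,}000$, with $\lambda=\lambda_e=1$.

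| Privacy level | Bound (2) | Theorem 2 |
|---|---|---|
| $\epsilon=m^{-1/2}$ | $0.20$ | $2.0\times10^{-3}$ |
| $\epsilon=0.1$ | $0.20$ | $8.3\times10^{-5}$ |
| $\epsilon=2$ | $0.20$ | $4.2\times10^{-6}$ |

## 6 Conclusion

For bounded losses and the learners of Section 2, an ε-private prior divides the worst-case meta-level cost by $1+\bar\epsilon m$, up to constants. When $K/(n+1)$ is large and the excess error is small, tempered local entropy also attains the best leading constant in the two regimes of Theorem 4. The sharp constants for bounded $K/(n+1)$ and for approximate privacy remain open.

## Appendix A: Proofs of Theorems 1 and 2

We use the Gibbs variational formula
$$-\ln\mathbb E_\pi e^{-g}=\min_\rho\{\mathbb E_\rho g+\mathrm{KL}(\rho\|\pi)\},$$
whose minimizer is $\rho\propto\pi e^{-g}$. Let $\varphi(x)=-\lambda^{-1}\ln(1-(1-e^{-\lambda})x)$. On $[0,1]$ this function is convex and increasing, has inverse $\psi_\lambda$, and satisfies $\varphi(x)\ge x/c_\lambda$.

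**Lemma 5.** *Take $N$ independent tasks and samples. Let $\Pi^0$ be a distribution on priors that does not depend on them, and let $\Pi$ depend on the samples. Draw $P\sim\Pi$, and then draw $h_i\sim Q^\star(S_i,P)$ independently. Then*
$$\mathbb E\sum_{i=1}^N\varphi(\mathcal L(h_i,\mathcal D_i))\le\mathbb E\Big[\sum_{i=1}^N\mathbb E_\Pi f(P,S_i)+\frac{\mathrm{KL}(\Pi\|\Pi^0)}\beta\Big].$$

*Proof.* Condition on the tasks. Convexity gives $e^{-\lambda\ell}\le1-(1-e^{-\lambda})\ell$. For fixed $h_1,\dots,h_N$, it follows that
$$\mathbb E\exp\Big(\beta\sum_i\big[\varphi(\mathcal L(h_i,\mathcal D_i))-\widehat{\mathcal L}(h_i,S_i)\big]\Big)\le1.$$
Integrate against the reference law in which $P\sim\Pi^0$ and the $h_i$ are i.i.d. from $P$. The divergence of the actual law from this reference is
$$\mathrm{KL}(\Pi\|\Pi^0)+\sum_i\mathbb E_\Pi\mathrm{KL}(Q^\star(S_i,P)\|P).$$
The variational formula, Jensen's inequality and (1) give the claim. ∎

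**Proof of Theorem 1.** Replacing one example changes both the unnormalized density of $\Pi_{n+1}$ and its normalizer by a factor of at most $e^{\gamma/m}$. This proves privacy.

Apply Lemma 5 with $N=n+1$, $\Pi^0=\mathcal P$ and $\Pi=\Pi_{n+1}$. Since $\gamma\le\beta$, we may replace $1/\beta$ by $1/\gamma$. The bracket is then minimized by $\Pi_{n+1}$, so its expectation is at most
$$(n+1)\Phi(\mathcal Q)+\mathrm{KL}(\mathcal Q\|\mathcal P)/\gamma.$$
By exchangeability, the $n+1$ terms on the left have the same expectation. By Jensen's inequality, each is at least $\varphi(R)$. ∎

**Proof of Theorem 2.** Define
$$G_j(S)=-\gamma^{-1}\ln\mathbb E_{\Pi_j}e^{-\gamma f(P,S)}\in[0,1],$$
and let $g_j$ be its mean over a fresh task and sample. Condition on the training samples. Apply Lemma 5 with $N=1$, $\Pi^0=\Pi_j$ and $\Pi\propto\Pi_je^{-\gamma f(\cdot,S)}$. Since $\gamma\le\beta$, the error with index $j$ is at most $c_\lambda g_j$. The transfer error is therefore at most $(c_\lambda/n)\sum_{j=0}^{n-1}g_j$.

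Next,
$$\mathbb E\big[e^{-\lambda_eG_j(S_{j+1})}\mid S_1,\dots,S_j\big]\le e^{-(1-e^{-\lambda_e})g_j}.$$
Iterating this and applying Markov's inequality shows that, with probability at least $1-\delta$,
$$\sum_jg_j\le c_{\lambda_e}\Big(\sum_jG_j(S_{j+1})+\frac{\ln(1/\delta)}{\lambda_e}\Big).$$
The sum on the right telescopes:
$$\sum_{j=0}^{n-1}G_j(S_{j+1})=-\frac1\gamma\ln\mathbb E_{\mathcal P}e^{-\gamma\sum_{i=1}^nf(P,S_i)}=\min_{\mathcal Q}\Big\{n\widehat\Phi(\mathcal Q)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}\gamma\Big\}.$$
Substituting completes the proof. ∎

## Appendix B: Realizing Finite Problems with Gaussian Priors

A *table* has $M$ groups $c$, each containing $M_0$ hypotheses $(c,i)$. It has a finite example space and a $\{0,1\}$-valued loss. We add a *dummy* hypothesis whose loss is always 1.

**Lemma 6.** *For every table, every $B<\infty$ and every $\omega\in(0,1)$, there are a map from $\mathbb R$ to the hypotheses and Gaussians $P_c$ of equal variance with the following properties.*

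*(i) For each $(c,i)$, some $Q_{c,i}$ has $\mathrm{KL}(Q_{c,i}\|P_c)=\ln M_0$ and plays $(c,i)$ with probability at least $1-\omega$.*

*(ii) Each log-concave $P$ determines a group $\hat c(P)$. Every $Q$ with $\mathrm{KL}(Q\|P)\le B$ plays a member of that group or the dummy with probability at least $1-\omega$.*

*Proof.* Number the groups $1,\dots,M$. Let $I_c=[c-\tau,c+\tau]$ with $\tau<1/4$, and let $P_c=\mathcal N(c,\sigma^2)$. Split $\mathbb R$ into $M_0$ cells of equal $P_c$-mass. A point of $I_c$ in cell $i$ plays $(c,i)$. Points outside all the intervals play the dummy.

Let $Q_{c,i}$ be $P_c$ conditioned on cell $i$. Its mass outside $I_c$ is at most $M_0P_c(\mathbb R\setminus I_c)$. For any fixed $\tau$, taking $\sigma$ small proves (i).

For (ii), let $\hat c(P)$ be the smallest maximizer of $P(I_c)$. Point masses are immediate. Otherwise, $P$ has a unimodal density with a mode $\mu$. Every index $c$ except one nearest to $\mu$ satisfies $|c-\mu|\ge1/2$. If such a $c$ lies to the right of $\mu$, the density is nonincreasing on $[c-1/2,c+\tau]$, so
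$$P(I_c)\le4\tau P([c-1/2,c+1/2]).$$
The same holds on the left by symmetry. Hence the union $A$ of all intervals other than the heaviest has $P(A)\le4\tau$. Data processing gives
$$Q(A)\le\frac{B+\ln2}{\ln(1/(4\tau))},$$
which is at most $\omega$ for small $\tau$. ∎

We always take $\mathcal P$ uniform on the $P_c$. A point mass $\mathcal Q$ then has divergence $\ln M$. The group $\hat c(P)$ inherits any privacy or total-variation guarantee of $P$.

## Appendix C: Proof of Theorem 3

**Upper bound.** Take $\lambda=1$, so that Gibbs posteriors have divergence at most $m\le B$.

If $\bar\epsilon m\ge2$, use Theorem 1 with $\gamma=\bar\epsilon m/2\ge(1+\bar\epsilon m)/3$.

Otherwise, take $\gamma=1$ and draw $P$ from $\Pi_n$, which ignores the new sample. Since $f\in[0,1]$, we have $\Pi_n\le e\,\Pi_{n+1}$ as measures. The error is therefore at most $e$ times the bound of Theorem 1. In this case $1+\bar\epsilon m\le3$, so the claimed rate follows.

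**Lower bound.** We treat the three terms separately, using Lemma 6 with arbitrarily small $\omega<r$.

*The term $r$.* Use one hypothesis whose loss equals 1 with probability $r-\omega$. The budgets hold, and every learner has error at least $r-\omega$.

*The term $K_0/m$.* This is the classical construction of Ehrenfeucht et al. [1989]. Let $K_0\ge1$ and $k=\lfloor K_0\rfloor$, and use one group indexed by $\{0,1\}^k$. Each task has a fresh uniform target.

For each coordinate, an example reveals that coordinate of the target with probability $u=\min\{1/k,1/(2m)\}$, and a hypothesis incurs loss 1 if it disagrees. All remaining examples have loss zero. A coordinate is absent from the sample with probability at least $1/2$, and is then wrong with probability at least $1/2$. Thus
$$R\ge ku/4\ge\tfrac1{16}\min\{1,K_0/m\}.$$

*The meta-level term.* Put
$$b=\lfloor K\rfloor,\quad N=n+1,\quad g=1+\bar\epsilon m,\quad D=\min\{b,N\},\quad k=\lfloor b/D\rfloor,\quad u=\min\{1/k,1/(2g)\}.$$
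The groups are matrices $c\in\{0,1\}^{D\times k}$, each with one hypothesis. Thus $\ln M\le K$. On an example $(s,i,y)$, group $c$ has loss $\mathbf 1[c_{s,i}\ne y]$. A null example has loss zero for every group.

In environment $\mathcal T_c$, a task has type $s\in\{1,\dots,D\}$ with probability $1/(2N)$ for each $s$. Otherwise it produces only null examples. A task of type $s$ produces each $(s,i,c_{s,i})$ with probability $u$, and the null example otherwise. By Lemma 6(i), the environment has budgets $(\omega,0,K)$.

Draw $c$ uniformly. With probability at least $1/2$, no training task has a given type $s$. On this event, the training samples are independent of row $s$ of $c$.

Flipping $c_{s,i}$ changes an expected $mu$ examples of a new type-$s$ sample under the natural coupling. It therefore moves the law of $\hat c(P)$ by at most $\bar\epsilon mu\le1/2$ in total variation. Averaged over the two values of that bit, $\hat c(P)$ gets it wrong with probability at least $1/4$. Lemma 6(ii) and $Dk\ge b/2\ge K/4$ give
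$$\mathbb E_cR+\omega\ \ge\ Dk\cdot\frac1{2N}\cdot\frac12\cdot\frac u4=\frac D{16N}\min\Big\{1,\frac k{2g}\Big\}\ \ge\ \frac1{128}\min\Big\{1,\frac K{Ng}\Big\}.$$
Only the total-variation condition was used, and ε-DP implies it. Letting $\omega\to0$ and taking the largest of the three bounds finishes the proof. ∎

## Appendix D: Proof of Theorem 4

Let $t$ be the median of $K_0$, $v\epsilon^2m/8$ and $K_0+K_1$. Put $s=K_0+K_1-t\in[0,K_1]$. We claim that
$$\Delta=\sqrt{2vt/m}+\frac{2s}{\epsilon m}.\tag{4}$$
For every $\lambda$, the objective in (3) is at least $\lambda v/2+t/(\lambda m)+2s/(\epsilon m)$, and hence at least the right side of (4). In each of the three cases for $t$, equality holds at $\lambda=\sqrt{2t/(vm)}$. This proves (4) and the explicit formula in Section 3.3.

If $s>0$, then $t\ge v\epsilon^2m/8$, and so $\epsilon\le2\Delta/v$.

### D.1 Upper bounds

For (a), use the minimizing $\lambda$ in (3), which satisfies $\lambda\le2\Delta/v\to0$. Take $\gamma=m\min\{\lambda,\epsilon/2\}$. Theorem 1 gives $R\le\psi_\lambda(y)$ with $y=r+\Delta-\lambda v/2$. Uniformly for $y\in[0,1]$,
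$$\psi_\lambda(y)=y+\lambda y(1-y)/2+O(\lambda^2).$$
Therefore $R\le r+\Delta+O(\Delta^2)$.

For (b), take $\gamma=\epsilon m/2$ and $\lambda=\max\{\epsilon/2,\sqrt{K_0/(m\Delta_0)}\}\to0$. Then
$$R\le c_\lambda\Big(r+\frac{K_0}{\lambda m}+\Delta_0\Big)=(1+o(1))\Delta_0.$$
In both cases $\beta\le m\le B$ eventually, so the learner is admissible.

### D.2 Lower bound for (a)

Fix $\zeta\in(0,1)$. All statements below apply sufficiently far along the sequence. Let $q$ be the largest power of two not exceeding $e^{K_1}$, and let $M_0=\lfloor e^{K_0}\rfloor$. Then $q\ge e^{K_1}/2$ and $M_0\ge e^{K_0}/2$. Set
$$\omega=\Delta^2,\qquad\varrho=\sqrt\Delta,\qquad p_0=\frac{r-\omega}{1-\varrho},\qquad p=p_0+(1-\zeta)\sqrt{\frac{2vt}m},\qquad a=\frac{(1-\zeta)s}{\epsilon m}.$$
Note that $p_0,p\to r$ and $a/\varrho\to0$.

**Step 1: the table.** The groups are the vectors $c\in\mathbb F_q^{n+1}$, so $\ln M\le K$. Each has $M_0$ hypotheses. An example consists of:

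- a vector $x\in\mathbb F_q^{n+1}$;
- a flag, *sparse* or *noisy*;
- a pattern $\pi:\mathbb F_q\times[M_0]\to\{0,1\}$.

Hypothesis $(c,i)$ has loss $\pi(\langle c,x\rangle,i)$. We use three laws for the flag and pattern.

- **The reference law $D_\varnothing$.** With probability $\varrho$ the example is sparse, and $\pi(j,i)=b_j$ for i.i.d. $b_j\sim\mathrm{Ber}(a/\varrho)$. Otherwise it is noisy, and all entries of $\pi$ are i.i.d. $\mathrm{Ber}(p)$.
- **The intermediate law $D'_{j,i}$.** This is the same, except that entry $(j,i)$ of a noisy example is $\mathrm{Ber}(p_0)$.
- **The task law $D_{j,i}$.** Draw from $D'_{j,i}$. If the result is sparse with $b_j=1$, replace it by the sparse example with $b_j=0$ and $b_{j'}=1$ for all $j'\ne j$. This replacement has probability $a$.

Under $D_{j,i}$, entry $(j,i)$ has mean $(1-\varrho)p_0=r-\omega$. The other entries in row $j$ have mean $(1-\varrho)p\ge r-\omega$. Every entry outside row $j$ has mean
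$$(1-\varrho)p+a+(\varrho-a)\frac a\varrho=r-\omega+e_*,$$
where, by (4),
$$e_*=(1-\varrho)(p-p_0)+a(2-a/\varrho)=(1-\zeta-o(1))\Delta.$$

A task in $\mathcal T_c$ is obtained by drawing $x$ and $i$ independently and uniformly. All its examples carry this $x$, and their flags and patterns follow $D_{\langle c,x\rangle,i}$. The prior $P_c$ and the posteriors $Q_{c,i}$ of Lemma 6 show that $\mathcal T_c$ has budgets $(r,K_0,K)$.

**Step 2: the training tasks do not reveal the new row.** Draw $c$ uniformly. Condition on the training samples, their vectors $x_1,\dots,x_n$, and the values $\langle c,x_l\rangle$. The vector $c$ remains uniform on an affine subspace.

The new vector $x$ lies outside the span of $x_1,\dots,x_n$ with probability at least $1-1/q$. Condition on such an $x$. Then $j=\langle c,x\rangle$ is uniform on $\mathbb F_q$, and $i$ is independent and uniform on $[M_0]$.

Write $J(S)=\langle\hat c(P),x\rangle$ for the row selected from the new sample $S$. This is an ε-DP function of $S$. We show that $\Pr[J(S)=j]=o(1)$, uniformly over the learner and the conditioning.

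**Step 3: the part hidden by privacy.** Couple $S\sim D_{j,i}^m$ with $S'\sim(D'_{j,i})^m$ as in the definition. They differ in $H\sim\mathrm{Bin}(m,a)$ positions. Put
$$\eta=(1-\zeta)s+\zeta K_1/8.$$
If $s=0$, then $S=S'$ and no privacy is used. In that case, read $\epsilon H$ as zero.

If $s>0$, then $\epsilon\le2\Delta/v\to0$. The variable $\epsilon H$ has mean $(1-\zeta)s$ and variance at most $\epsilon K_1$. Chebyshev's inequality gives
$$\Pr[\epsilon H>\eta]\le\frac{64\epsilon}{\zeta^2K_1}=o(1).\tag{5}$$

**Step 4: the part hidden by sampling noise.** Let $\Lambda_{j,i}$ be the likelihood ratio of $(D'_{j,i})^m$ to $D_\varnothing^m$. Under $(D'_{j,i})^m$, its logarithm is a sum of $m$ i.i.d. terms of size $O(p-p_0)$. Its variance is therefore $O(t)$. Its mean is
$$m(1-\varrho)\,\mathrm{KL}(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p))=(1+o(1))(1-\zeta)^2t\le(1-\zeta)t.$$
Define $T$ by $\ln T=(1-\zeta)t+\zeta(t+K_1)/4$. Chebyshev's inequality gives
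$$\Pr[\Lambda_{j,i}(S')>T]=O\big(1/(\zeta^2K_1)\big).$$

Given $j$, the density of $S'$ relative to $D_\varnothing^m$ is $Y_j=M_0^{-1}\sum_{i'}\Lambda_{j,i'}$. For $i'\ne i$, the ratio $\Lambda_{j,i'}$ has mean 1 under $(D'_{j,i})^m$, because the flags and entry $(j,i')$ retain their reference law. Set $T'=T/M_0+K_1$. Markov's inequality for the terms with $i'\ne i$ yields
$$\Pr[Y_j(S')>T']\le\Pr[\Lambda_{j,i}(S')>T]+1/K_1=o(1).\tag{6}$$

**Step 5: combining the two parts.** First discard the events in (5) and (6). On the remaining event, apply group privacy to pass from $S$ to $S'$. Then change measure to $D_\varnothing^m$:
$$\begin{aligned}\Pr[J(S)=j]&\le o(1)+e^\eta\Pr[J(S')=j,\ Y_j(S')\le T']\\&=o(1)+\frac{e^\eta}q\sum_{j'\in\mathbb F_q}\mathbb E_\varnothing\big[Y_{j'}\mathbf 1\{Y_{j'}\le T',\ J=j'\}\big]\\&\le o(1)+\frac{e^\eta T'}q.\end{aligned}$$
Since $s+t=K_0+K_1$ and $s\le K_1$,
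$$\frac{e^\eta T}{qM_0}\le4e^{-3\zeta K_1/8},\qquad\frac{e^\eta K_1}q\le2K_1e^{-7\zeta K_1/8}.$$
Both tend to zero, which proves the claim in Step 2.

Every hypothesis has error at least $r-\omega$ on the new task. When $J(S)\ne j$, the dummy and all members of group $\hat c(P)$ have error at least $r-\omega+e_*$. Lemma 6(ii) therefore gives
$$\mathbb E_cR\ge r-\omega+e_*\big(1-1/q-o(1)-\omega\big)=r+(1-\zeta-o(1))\Delta.$$
Some $c$ attains at least this average. Since $\zeta$ was arbitrary, (a) follows.

### D.3 Lower bound for (b)

Use the same construction with
$$s=K_1,\quad t=0,\quad M_0=1,\quad p=p_0=0,\quad\varrho=\sqrt{\Delta_0},\quad\omega=\min\{r,\Delta_0^2\}.$$
The environments have budgets $(\omega,0,K)$. The correct row has error zero, and every other row has error
$$a(2-a/\varrho)=(1-\zeta-o(1))\Delta_0.$$
Now $D'_{j,i}=D_\varnothing$, so $Y_j=1$. Inequality (5) holds because $\epsilon\to0$. Step 5 with $T'=1$ gives
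$$\Pr[J(S)=j]\le o(1)+e^\eta/q\le o(1)+2e^{-7\zeta K_1/8}=o(1).$$
Thus $R^\star\ge(1-\zeta-o(1))\Delta_0$ for every $\zeta\in(0,1)$. ∎
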